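# A Short Proof of Tracking for Optimization-Based Controllers via Freezing at the Final Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the tracking theorem of Bianchin, Vaquero, Cortés, and Dall'Anese, which concerns a gradient controller in feedback with a stable linear plant under the Polyak-Łojasiewicz inequality. To bound the error at a given time, we freeze the disturbance at its value at that time. One disturbance-free descent estimate and the triangle inequality then suffice. The resulting bound is stronger than the original one: it is exponential, has linear gain, and needs no term for the motion of the optimizers. The original stepsize condition requires a correction. We prove the theorem as printed for every stepsize $\eta\le 2$, and we give a counterexample for every $\eta>2$.

## I. Introduction

A gradient iteration driven by measured outputs can steer a stable plant toward an optimal steady state without measuring the disturbance that acts on it. When the disturbance changes, the optimal steady states move, and one asks how closely the loop follows them. Bianchin, Vaquero, Cortés, and Dall'Anese [1, Thm. 4.3] address this question for discrete-time linear plants and costs that satisfy the Polyak-Łojasiewicz (PL) inequality. Their theorem requires neither convexity nor a unique minimizer, and its stepsize threshold does not involve the PL constant.

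The proof in [1] uses a Lyapunov function that moves with the disturbance. This requires comparing costs and optimizers at consecutive times, absorbing the disturbance increments through several completions of squares, and invoking a Lyapunov theorem for input-to-state stability (ISS) with respect to sets.

In this work, we avoid these steps by keeping the Lyapunov function fixed. To estimate the error at time $k$, we measure the entire past trajectory against the optimization problem posed at time $k$. If the disturbance moves by at most $\delta$ per step, then $j$ steps earlier it was within $j\delta$ of its final value. The loop forgets this discrepancy geometrically in $j$, so the total effect is of order $\delta$.

**Related Work.** A continuous-time tracking theorem for PL costs appears in [2], under the assumption that the minimizer is unique and depends smoothly on the disturbance. The extended version [3] of [1] treats stochastic problems with strongly convex costs. For constant disturbances and nonconvex costs, averaged stationarity bounds for a model-free controller are given in [4]. The operator-theoretic analysis in [5] gives linear convergence of time-invariant feedback optimization for convex costs with quadratic growth, with a threshold that depends on the growth constant. Moving equilibrium sets are studied in continuous time in [6], assuming a bound on their speed. None of these results covers the theorem of [1], and we know of no other proof of it.

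The ingredients of our argument are known. Up to a weight, our Lyapunov function is that of [1], and its descent estimate is the disturbance-free part of the computation there. Freezing is a classical technique for slowly varying systems [7], [8]. Deriving geometric decay from the PL inequality goes back to Polyak [9]. Bounding the distance to the minimizers by the length of a descent path is a standard Łojasiewicz-type argument; see [10], [11].

**Contributions.** This work makes two contributions. First, we show that freezing at the final time reduces the tracking theorem to an elementary time-invariant estimate. The proof uses no ISS theorem, no comparison-function lemma, and no external result on the growth or sensitivity of PL functions. Second, we determine the stepsizes for which [1, Thm. 4.3] holds as printed: they are exactly those with $\eta\le2$. Our own stepsize condition needs no such restriction, and an example attains its threshold.

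## II. Preliminaries

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. We write $|z|_{\mathcal A}$ for the distance from a point $z$ to a set $\mathcal A$, $\operatorname{dist}$ for the Hausdorff distance, and $\underline\lambda(Q)$ for the least eigenvalue of a symmetric matrix $Q$.

For nonnegative quantities, $X\lesssim Y$ means $X\le MY$, where $M$ depends only on the data $A,B,C,E,Q,\ell_\phi,\ell_\psi,\mu,\eta$ introduced below. In particular, $M$ is independent of time, of the state, and of the disturbance.

**Descent Inequality.** If $\nabla f$ is $\ell$-Lipschitz, integration along a segment gives

$$f(u+v)\le f(u)+\nabla f(u)^{\mathsf T}v+\tfrac{\ell}{2}\|v\|^2. \tag{1}$$

## III. Problem Formulation

The closed loop studied in [1] has state $\xi_k=(x_k,u_k)$, disturbance $w_k$, stepsize $\eta>0$, and dynamics

$$\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+Ew_k,\\
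u_{k+1}&=u_k-\eta\big(\nabla\phi(u_k)+G^{\mathsf T}\nabla\psi(Cx_k)\big).
\end{aligned} \tag{2}$$

**Assumption 1 *(Stable Plant)*.** All eigenvalues of $A$ lie in the open unit disk. We fix any $Q\succ0$ and let $P\succ0$ solve $A^{\mathsf T}PA-P=-Q$. □

The steady-state gains are

$$\bar G=(I-A)^{-1}B,\qquad \bar H=(I-A)^{-1}E,\qquad G=C\bar G,\qquad H=C\bar H.$$

In [1], the matrix $G$ is computed exactly from data before the loop is closed. That computation plays no role in the tracking theorem, so we take $G$ as given. The cost at time $k$ is

$$f_k(u):=\phi(u)+\psi(Gu+Hw_k).$$

**Assumption 2 *(Smooth PL Costs)*.** The gradients $\nabla\phi$ and $\nabla\psi$ are Lipschitz with constants $\ell_\phi$ and $\ell_\psi$. Each $f_k$ attains its minimum $f_k^*$, and there is $\mu>0$ such that

$$\|\nabla f_k(u)\|^2\ge2\mu\,(f_k(u)-f_k^*)\qquad\text{for all $u$ and $k$.}\qquad\square$$

In addition, [1] assumes controllability, full column rank of $C$, bounded disturbances, and radially unbounded costs. Our proof does not need these hypotheses.

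Let $\mathcal U_k^*$ be the set of minimizers of $f_k$, and let

$$\mathcal S_k:=\{(\bar Gu+\bar Hw_k,\,u):u\in\mathcal U_k^*\}$$

be the set of optimal steady states. The tracking error, written $|\xi_k-\xi_k^*|_{\mathcal U_k^*}$ in [1], is understood as the distance $|\xi_k|_{\mathcal S_k}$. The goal is to find $\beta$ of class $\mathcal{KL}$ and $\gamma_u,\gamma_w$ of class $\mathcal K$ such that, for all solutions and all $0\le k_0\le k$,

$$\begin{aligned}
|\xi_k|_{\mathcal S_k}\le{}&\beta\big(|\xi_{k_0}|_{\mathcal S_{k_0}},k-k_0\big)+\gamma_u\Big(\sup_{t\ge k_0}\operatorname{dist}(\mathcal U_{t+1}^*,\mathcal U_t^*)\Big)\\
&+\gamma_w\Big(\sup_{t\ge k_0}\|w_{t+1}-w_t\|\Big).
\end{aligned} \tag{3}$$

We use the abbreviations

$$\begin{gathered}
\ell=\ell_\phi+\|G\|^2\ell_\psi,\qquad c=\ell_\psi\|C\|\|G\|,\qquad \lambda=\underline\lambda(Q),\\
p=\|A^{\mathsf T}P\bar G\|,\qquad q=\|\bar G^{\mathsf T}P\bar G\|,
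\end{gathered}$$

and note that $\nabla f_k$ is $\ell$-Lipschitz. For $\epsilon\in(0,1)$, set $a=c^2/2$ and $b=2p^2/(\epsilon\lambda)+q$. The assertion of [1, Thm. 4.3] is that (3) holds whenever

$$\lambda>\frac{a}{\epsilon(1-\epsilon)},\qquad \eta<\eta^*:=\frac{1-\epsilon}{\ell/2+b}. \tag{4}$$

## IV. Freezing Method for Online Optimization

### A. Tracking of the Optimal Steady States

The following result gives an exponential tracking bound under a single inequality on the stepsize.

**Theorem 4.1 *(Exponential Tracking)*.** Let Assumptions 1–2 hold, and suppose that

$$\frac1\eta>\frac\ell2+q+\frac{(c+2p)^2}{4\lambda}. \tag{5}$$

Then there are $K>0$ and $\rho\in(0,1)$, depending only on the data listed in Section II, such that every solution of (2) satisfies

$$|\xi_k|_{\mathcal S_k}\le K\rho^{k-k_0}|\xi_{k_0}|_{\mathcal S_{k_0}}+K\max_{k_0\le t<k}\|w_{t+1}-w_t\| \tag{6}$$

for all $0\le k_0\le k$, where an empty maximum is zero. □

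Write (2) as $\xi_{k+1}=T_k\xi_k$. The proof rests on a property of the single map $T_k$. For fixed $k$ and an arbitrary point $\xi=(x,u)$, define

$$e:=x-\bar Gu-\bar Hw_k,\qquad V(\xi):=f_k(u)-f_k^*+e^{\mathsf T}Pe.$$

The function $V$ is continuous and nonnegative, and it vanishes exactly on $\mathcal S_k$.

**Lemma 4.2 *(Frozen Loop)*.** Under the hypotheses of Theorem 4.1, there is $\rho\in(0,1)$, independent of $k$, such that for all $\xi$,

$$V(T_k\xi)\le\rho^2V(\xi),\qquad |\xi|_{\mathcal S_k}\lesssim\sqrt{V(\xi)}\lesssim\|T_k\xi-\xi\|. \tag{7}$$

*Proof:* Let $v:=-\eta(\nabla\phi(u)+G^{\mathsf T}\nabla\psi(Cx))$ be the controller step. Then $T_k\xi-\xi=((A-I)e,\,v)$, so $T_k$ replaces $u$ by $u+v$ and $e$ by $Ae-\bar Gv$. Since $Cx=Gu+Hw_k+Ce$, we also have

$$\|\nabla f_k(u)+v/\eta\|\le c\|e\|. \tag{8}$$

Apply (1) and (8) to the cost, and expand the quadratic term of $V$ using $A^{\mathsf T}PA-P=-Q$. This gives

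$$V(\xi)-V(T_k\xi)\ge\Big(\frac1\eta-\frac\ell2-q\Big)\|v\|^2-(c+2p)\|e\|\|v\|+\lambda\|e\|^2.$$

Condition (5) says exactly that the right-hand side is a positive definite quadratic form in $(\|e\|,\|v\|)$. On the other hand, the PL inequality and (8) give $V(\xi)\lesssim\|e\|^2+\|v\|^2$. Because $A-I$ is invertible, $\|e\|^2+\|v\|^2$ and $\|T_k\xi-\xi\|^2$ agree up to constant factors. Hence

$$V(\xi)\lesssim\|T_k\xi-\xi\|^2\lesssim V(\xi)-V(T_k\xi). \tag{9}$$

This proves the first and last inequalities in (7).

It follows that $\|T_k^{j+1}\xi-T_k^j\xi\|\lesssim\sqrt{V(T_k^j\xi)}\le\rho^j\sqrt{V(\xi)}$. Summing over $j$, the iterates $T_k^j\xi$ converge to a point at distance $\lesssim\sqrt{V(\xi)}$ from $\xi$. By continuity, $V$ vanishes at this point, which therefore lies in $\mathcal S_k$. ■

*Proof of Theorem 4.1:* Fix $k_0\le k$, put $N=k-k_0$, and let $\delta$ be the maximum in (6). Throughout, $V$ is the function associated with the **final** time $k$. For $k_0\le t\le k$ and all $\xi$,

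$$T_t\xi-T_k\xi=\big(E(w_t-w_k),\,0\big),\qquad \|w_t-w_k\|\le(k-t)\delta. \tag{10}$$

Now $\sqrt V$ is the Euclidean norm of the vector $\big(\sqrt{f_k(u)-f_k^*},\,P^{1/2}e\big)$, and the shift in (10) changes only $e$. The triangle inequality and (7) therefore give

$$\sqrt{V(\xi_{t+1})}\le\rho\sqrt{V(\xi_t)}+\|P^{1/2}E\|\,(k-t)\,\delta.$$

Iterating from $t=k_0$ to $t=k-1$, and using $\sum_{j\ge1}j\rho^{j-1}=(1-\rho)^{-2}$ together with (7), we obtain

$$|\xi_k|_{\mathcal S_k}\lesssim\sqrt{V(\xi_k)}\lesssim\rho^N\|T_k\xi_{k_0}-\xi_{k_0}\|+\delta.$$

The map $T_{k_0}$ fixes every point of $\mathcal S_{k_0}$ and has a Lipschitz constant independent of $k_0$. Together with (10), this gives

$$\|T_k\xi_{k_0}-\xi_{k_0}\|\le\|T_{k_0}\xi_{k_0}-\xi_{k_0}\|+\|E\|N\delta\lesssim|\xi_{k_0}|_{\mathcal S_{k_0}}+N\delta.$$

Since $N\rho^N\le(1-\rho)^{-2}$, the last two displays imply (6). ■

### B. Recovery of the Original Stepsize Bound

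It remains to compare condition (5) with the constants of [1].

**Corollary 4.3 *(Tracking Theorem of [1])*.** Let Assumptions 1–2 and (4) hold, and let $\eta\le2$. Then (3) holds with $\beta(z,j)=K\rho^jz$, $\gamma_w(z)=Kz$, and any $\gamma_u$ of class $\mathcal K$. □

*Proof:* The Cauchy–Schwarz inequality gives $(c+2p)^2\le\frac{c^2}{1-\epsilon/2}+\frac{4p^2}{\epsilon/2}$. By the first condition in (4),

$$q+\frac{(c+2p)^2}{4\lambda}\le b+\frac{a}{(2-\epsilon)\lambda}<b+\frac\epsilon2. \tag{11}$$

By the second, $\eta(\ell/2+b+\epsilon/2)<1-\epsilon+\eta\epsilon/2\le1$. Thus (5) holds, and (6) implies (3). ■

Corollary 4.3 covers the entire interval $0<\eta<\eta^*$ whenever $\ell+2b\ge1$. For a controllable plant this can always be arranged by scaling up $Q$, which preserves the first condition in (4). Section V shows that, in general, the restriction $\eta\le2$ cannot be replaced by any larger constant.

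**Remark 1 *(Origin of the Restriction)*.** A coefficient $\eta^2b$ in [1, eq. (17)] becomes $\eta b$ in the next display there, a step that is justified only for $\eta\le1$. Keeping $\eta^2 b$ leads to the condition $\ell\eta/2+b\eta^2<1-\epsilon$ in place of $\eta<\eta^*$. Theorem 4.1 contains this version too, for every $\eta>0$. Indeed, replacing $(P,Q)$ by $(\eta P,\eta Q)$ multiplies $p,q,\lambda,b$ by $\eta$. The upper bound in (11) becomes $\eta b+\epsilon/(2\eta)$, and (5) follows from $\ell\eta/2+b\eta^2+\epsilon/2<1$. □

## V. Sharpness Results

One family of two-dimensional plants shows that the stepsize conditions in Corollary 4.3 and Theorem 4.1 are both sharp.

**Proposition 5.1 *(Failure for Stepsizes Above Two)*.** For every $\eta>2$, there are a plant, strongly convex quadratic costs, and parameters $Q,\epsilon$ that satisfy all hypotheses of [1, Thm. 4.3], but for which (3) fails with $w_k\equiv0$. □

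*Proof:* Choose positive numbers $\epsilon$, $s$, and $\tau$, in this order, such that

$$\epsilon<\min\Big\{1-\frac2\eta,\ \frac1{2\eta}\Big\},\qquad \frac{2\epsilon}{\eta}<5s<(5+2\tau^2)s<\epsilon(1-\epsilon).$$

In particular, $11s<2/\eta$. Let

$$A=\begin{bmatrix}-1/2&2\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}-1/2\\1\end{bmatrix},\qquad C=\begin{bmatrix}2&-1\\\tau&-\tau\end{bmatrix},$$

$$\phi(u)=\frac12\Big(\frac2\eta-11s\Big)u^2,\qquad \psi(y)=\frac s2\|y\|^2.$$

The eigenvalues of $A$ are $-1/2$ and $0$. The vectors $B$ and $AB=(9/4,0)$ are independent, and $\det C=-\tau\neq0$. Moreover, $\bar G=(1,1)$ and $G=(1,0)$, so $f_k(u)=\ell u^2/2$ with $\ell=2/\eta-10s>0$. Thus the standing assumptions of [1] hold, and $\mathcal S_k=\{0\}$.

The matrices

$$Q=\frac s2I,\qquad P=\frac s6\begin{bmatrix}4&-4\\-4&19\end{bmatrix}$$

satisfy $A^{\mathsf T}PA-P=-Q$. Since $P\bar G=(0,5s/2)$, we have $p=0$ and $b=q=5s/2$. Consequently,

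$$\frac a\lambda=s\|C\|^2\le(5+2\tau^2)s<\epsilon(1-\epsilon),\qquad \eta\Big(\frac\ell2+b\Big)=1-\frac{5s\eta}2<1-\epsilon,$$

which is (4).

At $x=(5,-1)$ and $u=1$, we have $Ax+Bu=-x$ and $G^{\mathsf T}\nabla\psi(Cx)=11s$. The next input is therefore $1-\eta(2/\eta)=-1$. By linearity, $\xi_k=(-1)^k(5,-1,1)$ solves (2). This contradicts (3), which would force $\xi_k\to0$. ■

For a numerical instance, take $\eta=4$, $\epsilon=1/10$, $s=1/80$, and $\tau=1$. Then $\eta^*=144/35>4$, yet the loop has an orbit of period two.

**Remark 2 *(The Threshold Is Attained)*.** Theorem 4.1 places no rank condition on $C$, so we may set $\tau=0$ above without changing the periodic orbit. Then $c^2=5s^2$, and the right-hand side of (5) equals

$$\Big(\frac1\eta-5s\Big)+\frac{5s}2+\frac{5s}2=\frac1\eta.$$

Hence Theorem 4.1 becomes false if equality is allowed in (5). □

## VI. Conclusions

Freezing the disturbance at the time when the error is measured reduces tracking under the PL inequality to one descent estimate for a time-invariant map. The argument yields exponential decay and a linear gain from the disturbance increments, without estimating the motion of the optimizers. It proves the tracking theorem of [1] for all $\eta\le2$, which are exactly the stepsizes for which that statement is valid in general. Larger stepsizes are covered by condition (5).

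## References

[1] G. Bianchin, M. Vaquero, J. Cortés, and E. Dall'Anese, "Data-driven synthesis of optimization-based controllers for regulation of unknown linear systems," in *Proc. IEEE Conf. on Decision and Control*, 2021, arXiv:2103.16067.

[2] G. Bianchin, J. I. Poveda, and E. Dall'Anese, "Online optimization of switched LTI systems using continuous-time and hybrid accelerated gradient flows," arXiv:2008.03903, 2020.

[3] G. Bianchin, M. Vaquero, J. Cortés, and E. Dall'Anese, "Online stochastic optimization for unknown linear systems: Data-driven synthesis and controller analysis," arXiv:2108.13040, 2021.

[4] Z. He, S. Bolognani, J. He, F. Dörfler, and X. Guan, "Model-free nonlinear feedback optimization," arXiv:2201.02395, 2022.

[5] G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, "Timescale separation through the lens of operator theory," arXiv:2608.02443, 2026.

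[6] H. Saoud, "Equilibria in motion: Stability, tracking, and convergence," arXiv:2606.28422, 2026.

[7] C. A. Desoer, "Slowly varying discrete system $x_{i+1}=A_ix_i$," *Electronics Letters*, vol. 6, no. 11, pp. 339–340, 1970.

[8] R. Medina and M. I. Gil', "The freezing method for abstract nonlinear difference equations," *J. Math. Anal. Appl.*, vol. 330, no. 1, pp. 195–206, 2007.

[9] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, no. 4, pp. 864–878, 1963.

[10] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[11] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *Proc. ECML PKDD*, 2016, pp. 795–811.
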